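\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\let\epsilon\varepsilon
\let\phi\varphi
\def\E{\mathbb E}
\def\Pr{\mathbb P}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}

\begin{document}
\title{Locally Decodable Universal Steganographic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many covertexts the receiver of a hidden text must open in order to read one of its bits. We consider stegosystems that have a keyless decoder and are perfectly secure and error-free for every i.i.d.\ source on a countable ordered alphabet. When $q$ covertexts may be opened, the block system of Ryabko and Ryabko gives at most $\log q$ hidden bits per covertext, and so does every system that reads fixed windows of $q$ consecutive covertexts. We show that for sources of large min-entropy the best possible rate is twice as high: it is $2\log q+O(\log\log q)$. Our system only permutes the covertexts. With probability at most $q^{-3}$ a block has to be read in full, and its bits are then not counted in the rate. More generally, for comparison-based readers with polylogarithmically many bit positions per covertext, we characterize the achievable rates as functions of the source. Up to a polylogarithmic factor in $q$ and a vanishing loss of rate, they are the lower bounds on the Shannon entropy that have a nonnegative, polylogarithmically bounded, comparison-based unbiased estimator from $q$ samples. The construction is probabilistic, and no efficient encoder is given.
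\end{abstract}

\section{Introduction}
Alice publishes a long sequence of innocent objects, called covertexts, such as an album of photographs. She has arranged them so that they carry a secret text for Bob, while an observer, Eve, cannot tell them from an ordinary album. Suppose that the secret text is a large table and that Bob needs one bit of it. He would rather not download the whole album. How much can Alice hide if Bob is to open only $q$ covertexts?

The information-theoretic notion of security is due to Cachin \cite{ca}: a stegosystem is perfectly secure if hiding a text does not change the distribution of the covertexts. Ryabko and Ryabko \cite{rr} showed that this can be achieved, without decoding errors, for an i.i.d.\ source about which nothing else is known. Their system $St_n$ writes the secret into the order of a block of $n$ covertexts, and is related to the random bit generators of von Neumann \cite{vn} and Elias \cite{el}. On a finite alphabet its rate tends to the Shannon entropy as $n$ grows. For sources of large min-entropy its rate is about $\log(n!)/n=\log n-O(1)$. The system was later derandomized and extended to Markov sources \cite{rr2}, studied under distortion constraints \cite{bh}, and given a counterpart based on Peres's algorithm \cite{ga}. These systems are decoded block by block, so a limit of $q$ opened covertexts means a rate of at most $\log q$. Local decoding has been studied in data compression \cite{mcw}, where the codewords need not have a prescribed distribution. Locality has also been studied for randomness extractors \cite{bg,cl}, which use a seed and are only approximately fair. We know of no work on locality for exact universal stegosystems.

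We use the model of \cite{rr}. An oracle gives Alice i.i.d.\ covertexts with an unknown distribution $\mu$ on a finite or countable, totally ordered alphabet $A$. The hidden text $y^*=y_1y_2\dots$ is already encrypted, so it consists of independent fair bits, independent of the oracle. The stegosystem itself uses no key. For every $\mu$, its output must have exactly the distribution of the source and must be decoded without error. We count only those hidden bits that Bob finds after opening at most $q$ covertexts.

First, we show that this rate never exceeds $2\log q+\log\log q+3$. Second, we construct a system whose rate, for every source, is at least
$$
\min\{H_\infty(\mu),\,2\log q\}-O(\log\log q),
$$
where $H_\infty$ is the min-entropy. Thus, for sources of large min-entropy, the rate of $St_n$ can be reached by opening $n^{1/2+o(1)}$ covertexts per bit, and the exponent $1/2$ cannot be lowered.

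Both results come from a correspondence between local decoding and entropy estimation. The rate of a local system is the expectation of a nonnegative function of $q$ samples, and this expectation never exceeds the entropy. Our main theorem is a converse. Every such function that uses only comparisons and is bounded by a power of $\log q$ can be turned into a stegosystem, at the price of a polylogarithmic factor in $q$ and a vanishing loss of rate. The correspondence also shows where $St_n$ cannot be improved much. To come within a small constant of the Shannon entropy of all sources on a finite alphabet $A$, a system with polylogarithmically many bit positions per covertext must let Bob open $|A|^{1-o(1)}$ covertexts.

Section~\ref{sec:bound} gives the definitions and the upper bound. Section~\ref{sec:main} contains the construction and its consequences. Section~\ref{sec:disc} discusses limitations and open problems.

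\section{A simple bound on the rate of local \\ stegosystems}\label{sec:bound}
Logarithms are binary, and $[m]=\{1,\dots,m\}$. We write $h(\mu)$ for the Shannon entropy and $H_\infty(\mu)=-\log\max_a\mu(a)$. For a word $u$, let $\nu_u$ be the empirical distribution of its letters and $S_u$ the set of its rearrangements. The \emph{pattern} of a word is the list of results ($<$, $=$ or $>$) of all comparisons between its letters. A function is \emph{comparison-based} if it depends only on the pattern of its argument.

We begin with an example. In the system $St_2$ of \cite{rr}, an increasing pair of covertexts means $0$, a decreasing pair means $1$, and a pair of equal covertexts means nothing. Writing $*$ for a blank, the sequence $ca\ bb\ ab\ cb$ is decoded as $1*0\,1$. Each pair is a slot, which Bob reads by opening two covertexts. One might try to raise the rate by adding slots for overlapping pairs. This fails, because three distinct covertexts are increasing with probability $1/6$, whereas two hidden bits equal $00$ with probability $1/4$. Slots that share covertexts must still be exactly independent.

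In general, a \emph{stegosystem} with block length $n$ and $m$ slots consists of an encoder and a decoder $D:A^n\to\{0,1,*\}^m$. The encoder uses the oracle, the hidden text and possibly private random bits to produce a block $X\in A^n$. For every $\mu$ we require that $X$ have the distribution $\mu^n$, and that with probability $1$ the non-blank entries of $D(X)$, read from left to right, form an initial segment of $y^*$.

The system is \emph{$q$-local} if each slot $j$ comes with a \emph{reader}. This is a deterministic procedure that opens at most $q$ letters of $X$, possibly adaptively, and then either outputs $D_j(X)$ or gives up. A reader is comparison-based if it acts only on the pattern of the letters it has opened. The \emph{local rate} is
$$
L(\mu)=\frac1n\sum_{j=1}^m\Pr(\text{reader $j$ outputs $0$ or $1$}).
$$
When a reader gives up, Bob can still find the entry from the whole block, but it is not counted. The system $St_q$ is $q$-local, and its local rate is its usual rate.

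For a bounded function $\phi:A^q\to[0,\infty)$, write $\phi(\mu)$ for its expectation under $\mu^q$. We call $\phi$ a \emph{minorant} if $\phi(\mu)\le h(\mu)$ for every $\mu$. The next statement is the birthday argument familiar from distribution testing; see, e.g., \cite{bdkr}. Put
$$
h_K(\mu)=\sum_{a\in A}\mu(a)\min\{-\log\mu(a),\ \log K\}\le\log K .
$$

\begin{claim}\label{cl:birth}
Let $\phi:A^q\to[0,\infty)$ be a minorant and let $v$ have the distribution $\mu^K$. Then
$$
\Big(1-\frac{q^2}{2K}\Big)\phi(\mu)\le\E\,\phi(\nu_v)\le h_K(\mu).
$$
\end{claim}
\begin{proof}
To draw $q$ letters from $\nu_v$, draw $q$ independent uniform positions of $v$. They are distinct with probability at least $1-q^2/(2K)$, and given this the letters are i.i.d.\ with distribution $\mu$. Since $\phi\ge0$, the first inequality follows. Next, $\phi(\nu_v)\le h(\nu_v)$. The expectation of $-\nu_v(a)\log\nu_v(a)$ is at most $-\mu(a)\log\mu(a)$ by concavity. It is also at most $\mu(a)\log K$, since $\nu_v(a)$ is either $0$ or at least $1/K$.
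\end{proof}

\begin{theorem}\label{th:bound}
Consider a $q$-local stegosystem, $q\ge2$, with block length $n$ and $m$ slots.
\begin{itemize}
\item[(i)] There is a minorant $\phi:A^q\to[0,m/n]$ such that $L(\mu)=\phi(\mu)$ for all $\mu$. It is comparison-based if the readers are.
\item[(ii)] For every $\mu$ we have $L(\mu)\le\min\{h(\mu),\ 2\log q+\log\log q+3\}$.
\item[(iii)] If each reader is confined to a fixed window of $q$ consecutive positions, then $L(\mu)\le\log q$ for every $\mu$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $F(x)$ be the number of readers that output a bit on the block $x$. Under any source $\nu$, the event $X=x$ determines at least $F(x)$ initial bits of $y^*$. Hence
\begin{equation}\label{eq:point}
\nu^n(x)\le2^{-F(x)} .
\end{equation}
Taking logarithms and averaging gives $L(\nu)\le h(\nu)$.

We may assume that no reader opens a position twice, so the letters it sees are i.i.d. Let $n\phi(a_1,\dots,a_q)$ be the number of readers that output a bit when their successive requests are answered by $a_1,a_2,\dots$. Then $L(\mu)=\phi(\mu)$, which proves (i).

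For (ii), put $t=\log q\ge1$ and $K=\lceil q^2t\rceil$. Then $\log K\le2t+\log t+\frac13\le\frac73(2t-1)$. By Claim~\ref{cl:birth},
$$
L(\mu)\le\log K+\frac{\log K}{2t-1}\le2t+\log t+3 .
$$

For (iii), draw $q$ letters from $\mu$ and repeat them periodically to form a block $x$. Every window has the distribution $\mu^q$, so $\E F(x)=nL(\mu)$. Applying (\ref{eq:point}) to the uniform distribution on the letters that occur in $x$ gives $F(x)\le n\log q$.
\end{proof}

The bounds hold for each individual source, and they do not depend on how many covertexts Alice draws. Part (iii) shows that the factor $2$ in (ii) can only be reached by reading scattered positions.

\section{General construction of a local \\ universal stegosystem}\label{sec:main}
We now reverse part (i) of Theorem~\ref{th:bound}. The construction has four steps. Each reader first estimates how many bits the block can carry, and so decides whether its slot is in use. It then computes a bit from the order of a scattered set of covertexts. These bits are jointly not too far from uniform, and a mask computed from a short seed makes them almost uniform. The remaining bias is cancelled exactly, using a small set of blocks on which the readers give up.

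Let $q\ge2$ and $\ell\ge\max\{\ell_0,3\log q\}$ be integers, where the absolute constant $\ell_0$ is large enough for the numerical inequalities below. Let $\Phi$ be a nonempty family of at most $2^\ell$ comparison-based minorants $A^q\to[0,\ell]$, and write $\Phi(\mu)=\max_{\phi\in\Phi}\phi(\mu)$. Making no attempt to optimize the exponents, we put
\begin{gather*}
n=q^2\ell^{29},\qquad N=q\ell^{15},\qquad m=n\ell=N^2,\\
\Delta=q^2\ell^{16},\qquad k=3\ell^{14},\qquad w=q\ell^9,\qquad\eta=2^{-\ell}.
\end{gather*}
Thus $k\Delta=3m$, $w^2=\Delta\ell^2$, $\Delta/n=\ell^{-13}$ and $4m\le2^\ell$. A block will consist of a \emph{head} $u\in A^n$ and a short \emph{tail}, and there will be $m$ slots. We call the sets $S_u$, $u\in A^n$, \emph{types}. The patterns occurring in a type are determined by the list of multiplicities of its letters, taken in increasing order of the letters. There are at most $2^n$ such lists, and at most $n^n\le2^m$ patterns in all.

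\medskip\noindent\textbf{Choosing the slots.}
We first check that $\Phi$ does not ask a type to carry much more than it can. Claim~\ref{cl:birth} gives, for every $\mu$,
\begin{equation}\label{eq:hk}
\Phi(\mu)\le h_K(\mu)+\frac{\Delta}{2n},\qquad\text{where }K=q^2\ell^{14}.
\end{equation}

\begin{claim}\label{cl:room}
For every $u\in A^n$ we have $n\Phi(\nu_u)\le\log|S_u|+\Delta$.
\end{claim}
\begin{proof}
Let $n_a$ be the multiplicities of the letters that occur in $u$. Since $n!\ge(n/e)^n$,
$$
\log|S_u|\ge\sum_a\big(n_a\log(n/e)-\log n_a!\big).
$$
If $n_a\le n/(eK)$, the term for $a$ is at least $n_a\log K$, because $n_a!\le n_a^{n_a}$. There are at most $eK$ other terms. Each of them is at least $n_a\log(n/n_a)-\log(en)$, because $n_a!\le en_a(n_a/e)^{n_a}$. Therefore
$$
\log|S_u|\ge nh_K(\nu_u)-eK\log(en)\ge nh_K(\nu_u)-\Delta/2,
$$
and it remains to apply (\ref{eq:hk}).
\end{proof}

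\begin{claim}\label{cl:slots}
There are sets $J(u)\subseteq[m]$, $u\in A^n$, with the following properties.
\begin{itemize}
\item[(a)] Whether $j\in J(u)$ is a comparison-based function of the letters of $u$ in at most $2q\ell^{42}$ positions, and these positions depend only on $j$.
\item[(b)] For every $u$, the set $J(u)$ differs from $\{j\in[m]:j\le n\Phi(\nu_u)\}$ in at most $3\Delta$ elements.
\item[(c)] If $|A|\ge n$, then for all but a fraction $\eta$ of the $n!$ patterns without equal letters, $J(u)$ contains every slot $j\le n\Phi(\nu_u)-\Delta$.
\end{itemize}
\end{claim}
\begin{proof}
Independently for each slot $j$, choose $2\ell^{42}$ independent uniform tuples from $[n]^q$. Average each $\phi\in\Phi$ over the corresponding tuples of letters of $u$, and let $e_j(u)$ be the largest average. Put $J(u)=\{j:j\le ne_j(u)\}$. Then (a) holds.

Call $j$ inaccurate for $u$ if $|e_j(u)-\Phi(\nu_u)|>\Delta/n$. By Hoeffding's inequality this has probability at most $2^{\ell+1}\exp(-4\ell^{14})\le2^{-k}$. So a given $u$ has $\Delta$ or more inaccurate slots with probability at most $2^m2^{-k\Delta}=2^{-2m}$. This event depends only on the pattern of $u$. Hence, with probability at least $1-2^{-m}$, every $u$ has fewer than $\Delta$ inaccurate slots. An accurate slot that lies in just one of the two sets in (b) satisfies $-\Delta<j-n\Phi(\nu_u)\le\Delta$, and (b) follows.

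The expected fraction of patterns without equal letters that have an inaccurate slot is at most $m2^{-k}$. By Markov's inequality, (c) fails with probability at most $m2^{-k}/\eta<1/2$. So some choice of the tuples satisfies all three properties.
\end{proof}

\noindent\textbf{Computing the bits.}
For a type $T$ put $m_T=\lceil\log|T|\rceil+\Delta$; note that $m_T\le m$. We need bits that are computed locally and that almost determine a word within its type. The argument is of the kind used for list decoding of randomly punctured codes \cite{rw}.

\begin{claim}\label{cl:bits}
There are comparison-based functions $f_1,\dots,f_m:A^n\to\{0,1\}$, each depending on at most $2n/q$ positions, such that on every type $T$ the map $(f_1,\dots,f_{m_T})$ takes each value at most $k2^\Delta$ times.
\end{claim}
\begin{proof}
Let $\pi_u$ be the linear order on $[n]$ that sorts the positions by their letters in $u$, with ties broken by position. Within a type, $\pi_u$ determines $u$. Independently for each $j$, form a set $P_j$ by including each position independently with probability $1/q$. Let $f_j(u)$ be a uniformly random Boolean function of the restriction of $\pi_u$ to $P_j$. By the Chernoff bound, some $P_j$ has more than $2n/q$ elements with probability at most $me^{-n/(3q)}<1/2$.

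Put $I=2kq^2$. Call two words $u,v\in T$ \emph{close} if $\pi_u$ and $\pi_v$ agree outside some set of $2I$ positions. Given $u$, such a $v$ is determined by these positions and their ranks in $\pi_v$. So at most $n^{4I}\le2^{24q^2\ell^{15}}\le2^\Delta$ words are close to $u$.

Suppose that $u$ and $v$ are not close. Take a maximal family of disjoint pairs of positions on which $\pi_u$ and $\pi_v$ disagree. The two orders agree outside these pairs, so there are at least $I$ pairs. Hence the orders agree on $P_j$ with probability at most $(1-q^{-2})^I\le2^{-2k}$.

Now take $k$ words of $T$, no two of them close. If their orders on $P_j$ are all different, their values under $f_j$ are independent. So $f_j$ is constant on them with probability at most
$$
2^{1-k}+k^22^{-2k}\le2^{1-k}(1+1/m).
$$
The expected number of such $k$-tuples on which all of $f_1,\dots,f_{m_T}$ are constant is therefore at most
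$$
e\,|T|^k\,2^{(1-k)m_T}\le e\,2^{m_T-k\Delta}\le e\,2^{-2m}.
$$
The sum of these bounds over all lists of multiplicities is less than $1/2$. So we can fix the $f_j$ in such a way that all $P_j$ are small and no type contains such a tuple. Among the words of $T$ with a given value of $(f_1,\dots,f_{m_T})$, choose a maximal set in which no two are close. It has fewer than $k$ members, and every word with this value is close to one of them.
\end{proof}

\noindent\textbf{Masking.}
Arrange the slots in an $N\times N$ table. A \emph{seed} $z$ consists of $2N$ components of $w$ bits each, one for each row and one for each column. A \emph{mask} is a map $G$ from seeds to $\{0,1\}^m$ such that $G_j(z)$ depends only on the components of the row and the column of $j$. We choose the mask at random and estimate a high moment, as is done for deterministic extractors in \cite{tv}.

\begin{claim}\label{cl:mask}
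Let $\mathcal P$ be a family of at most $2^{2m}$ functions $p:\{0,1\}^m\to[0,2^{w^2}]$, each with average $1$. There is a mask $G$ such that, for a uniform seed $z$,
$$
\E_z\,p(y\oplus G(z))\le1+\eta/3\qquad\text{for all }p\in\mathcal P,\ y\in\{0,1\}^m .
$$
\end{claim}
\begin{proof}
Let the $G_j$ be independent, uniformly random Boolean functions of their two components. Fix $p$ and $y$, and put $s=12m/\eta\le3\cdot2^{2\ell}$. For independent uniform seeds $z^1,\dots,z^s$,
$$
\E_G\big(\E_z\,p(y\oplus G(z))\big)^s=\E\prod_{i=1}^sp(y\oplus G(z^i)).
$$
Call a component of $z^i$ \emph{old} if it equals the same component of an earlier seed, and let $t_i$ be the number of old components. At most $t_i^2/4$ slots have both components old. In every other slot, $G_j$ is evaluated at a new argument and gives a fresh fair bit. So, given all the seeds and $G(z^1),\dots,G(z^{i-1})$, the $i$th factor has expectation at most
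$$
\min\{2^{t_i^2/4},\,2^{w^2}\}\le2^{t_iw/2}.
$$
The moment is thus at most $\E\prod_i2^{t_iw/2}$.

Given the earlier seeds, the components of $z^i$ are old independently, each with probability at most $s2^{-w}$. The conditional expectation of $2^{t_iw/2}$ is then at most $(1+s2^{-w/2})^{2N}$. Hence the moment is at most $\exp(2Ns^22^{-w/2})\le2$. Since $(1+\eta/3)^s\ge2^{4m}$, Markov's inequality shows that the pair $p,y$ violates the claim with probability at most $2^{1-4m}$. There are at most $2^{3m}$ pairs.
\end{proof}

The \emph{support} of a word $d\in\{0,1,*\}^m$ is the set of its non-blank positions. Let $\xi(u,z)$ be the word with support $J(u)$ and entries $f_j(u)\oplus G_j(z)$. For any random word $\xi$ define
$$
W(\xi)=\sum_{J\subseteq[m]}2^{|J|}\max_{d\text{ with support }J}\Pr(\xi=d).
$$
Thus $W(\xi)-1$ is the mass that has to be added to make all words with the same support equally likely.

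\begin{claim}\label{cl:weight}
The mask can be chosen so that $W(\xi(u,z))\le1+\eta$ whenever $u$ is uniform on a type and $z$ is an independent uniform seed. The bound remains true if any fixed set of slots is made blank.
\end{claim}
\begin{proof}
Let $u$ be uniform on a type $T$. The distribution $\nu_u$ is constant on $T$. So, by Claim~\ref{cl:slots}(b), $J(u)$ takes at most $(m+1)^{3\Delta}\le2^{3\Delta\ell}$ values. For each such value $J$, put $\theta_J=\Pr(J(u)=J)$ and
$$
p_J(y)=2^{|J|}\,\Pr\big(J(u)=J\text{ and }f_j(u)=y_j\text{ for all }j\in J\big).
$$
The average of $p_J$ over $y\in\{0,1\}^m$ is $\theta_J$.

By Claim~\ref{cl:bits}, each value of $(f_1,\dots,f_{m_T})$ has probability at most $k2^\Delta/|T|\le k2^{2\Delta+1-m_T}$. By Claims~\ref{cl:room} and~\ref{cl:slots}(b), $|J\setminus[m_T]|\le3\Delta$. Summing over the values of the coordinates in $[m_T]\setminus J$, we obtain
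$$
p_J(y)\le2^{|J|}\,k\,2^{2\Delta+1-|J\cap[m_T]|}\le k2^{5\Delta+1}.
$$

Put $\delta=2^{-4\Delta\ell}$. The function $(p_J+\delta)/(\theta_J+\delta)$ has average $1$ and is at most $2^{6\Delta+4\Delta\ell}\le2^{w^2}$. As $T$ and $J$ vary, there are at most $2^n2^m\le2^{2m}$ such functions. Choose $G$ for this family by Claim~\ref{cl:mask}. If $d$ has support $J$ and $y$ agrees with $d$ on $J$, then
$$
2^{|J|}\Pr(\xi=d)=\E_z\,p_J(y\oplus G(z))\le(1+\eta/3)(\theta_J+\delta).
$$
Summing over $J$ gives $W(\xi)\le(1+\eta/3)(1+2^{-\Delta\ell})\le1+\eta$.

Finally, let $\xi'$ be obtained from $\xi$ by blanking a fixed set $R$ of slots. For a word $d'$ with support $J'$,
$$
2^{|J'|}\Pr(\xi'=d')\le\sum_{J:\,J\setminus R=J'}2^{|J|}\max_{d\text{ with support }J}\Pr(\xi=d),
$$
so $W(\xi')\le W(\xi)$.
\end{proof}

\noindent\textbf{Balancing.}
The seed is read from the tail by von Neumann's rule. The tail consists of $2Nw+\ell$ \emph{cells}, each made of $\ell^3$ pairs of covertexts. The full block length is therefore
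$$
n'=n+2\ell^3(2Nw+\ell)\le n(1+5\ell^{-2}).
$$
A cell is \emph{live} if it contains a pair of unequal covertexts, and \emph{dead} otherwise. The bit of a live cell is $0$ if its first unequal pair is increasing, and $1$ if it is decreasing. The first $2Nw$ cells hold the seed $z$, and the last $\ell$ cells form the \emph{flag}. A block is \emph{exceptional} if all flag cells are live and have bit $0$. Other blocks are \emph{ordinary}.

Reader $j$ opens the flag, and gives up if the block is exceptional. Otherwise it opens the $2w$ cells of its row and column. If one of these cells or one of the flag cells is dead, it outputs $*$. If none is, it outputs the $j$th entry of $\xi(u,z)$. This defines $D$ on ordinary blocks. The number of covertexts opened is at most
\begin{equation}\label{eq:probes}
2\ell^3(2w+\ell)+2q\ell^{42}+2n/q\le q\ell^{43}.
\end{equation}

It remains to define $D$ on exceptional blocks. The \emph{class} of a block consists of all blocks obtained from it by permuting the head and reversing the first unequal pair in any of the live cells. The classes partition $A^{n'}$, and the blocks of a class are equiprobable under every source. In a uniformly chosen block of a class, the head and the bits of the live cells are uniform and independent.

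If a class $C$ has a dead flag cell, all its blocks are ordinary and are decoded as the all-blank word. Otherwise exactly $\eta|C|$ of its blocks are exceptional. In this case a uniformly chosen ordinary block of $C$ is decoded as $\xi(u,z)$ with a fixed set of slots blanked; here we complete $z$ by giving the dead cells independent dummy bits. Let $c_J$ be the largest number of ordinary blocks of $C$ decoded as one and the same word with support $J$. By Claim~\ref{cl:weight},
$$
\sum_J2^{|J|}c_J\le(1+\eta)(1-\eta)|C|\le|C| .
$$
So we can define $D$ on exceptional blocks of $C$ in such a way that every word with nonempty support $J$ is the value of \emph{exactly} $c_J$ blocks of $C$. The exceptional blocks left over are decoded as the all-blank word.

The encoding is as follows. Alice draws a block $x$ and finds its class $C$ and the support $J$ of $D(x)$. If $J$ is empty, she sends $x$. Otherwise, let $x$ be the $i$th, in lexicographic order, of the $c_J$ blocks of $C$ decoded as $D(x)$. Alice writes the next $|J|$ bits of $y^*$ into the slots of $J$, obtaining a word $d$, and sends the $i$th block of $C$ decoded as $d$. She then proceeds to the next block. We denote this stegosystem by $St(\Phi,\ell)$.

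A toy example illustrates the last step. Let there be two slots and a class of twelve blocks, nine of them ordinary. Suppose that three ordinary blocks are decoded as $00$, and two each as $01$, $10$ and $11$. The three exceptional blocks are then assigned to $01$, $10$ and $11$. If Alice draws the second block decoded as $00$ and her next hidden bits are $10$, she sends the second block decoded as $10$.

\begin{theorem}\label{th:main}
Let $q\ge2$ and $\ell\ge\max\{\ell_0,3\log q\}$ be integers, and let $\Phi$ be a nonempty family of at most $2^\ell$ comparison-based minorants $A^q\to[0,\ell]$. Then $St(\Phi,\ell)$ is a $q\ell^{43}$-local stegosystem with comparison-based readers and at most $\ell$ slots per covertext. Its encoder is deterministic and only permutes each block. For every $\mu$,
\begin{itemize}
\item[(i)] the whole output sequence is i.i.d.\ with distribution $\mu$, and it is decoded without error;
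\item[(ii)] with probability at least $1-2^{-\ell}$, no reader gives up on a given block;
\item[(iii)] the local rate satisfies $L(\mu)\ge\max_{\phi\in\Phi}\phi(\mu)-7/\ell$.
\end{itemize}
\end{theorem}
\begin{proof}
Locality is (\ref{eq:probes}). The blocks with a given class, a given nonempty support $J$ and a given index $i$ form a set of $2^{|J|}$ equiprobable blocks. Alice replaces $x$ by a uniformly chosen member of its set, which preserves $\mu^{n'}$. The number of hidden bits she uses depends only on $x$. So, given all the blocks drawn, the choices made in different blocks are independent. The block sent is decoded as $d$ by construction. This proves (i). A block is exceptional with probability at most $\eta$, which gives (ii).

For (iii) we may assume that $\Phi(\mu)>2/\ell$. Put $b=1-\max_a\mu(a)$. Then
$$
h_K(\mu)\le-(1-b)\log(1-b)+b\log K\le b\log(eK)\le b\ell,
$$
so (\ref{eq:hk}) implies $b\ge\ell^{-2}$. Two covertexts are equal with probability at most $1-b$. Hence a cell is dead with probability at most $(1-\ell^{-2})^{\ell^3}\le e^{-\ell}$. A given reader gives up or meets a dead cell with probability at most $\eta+(2w+\ell)e^{-\ell}\le\ell^{-2}$, and this event is independent of the head $u$. Therefore
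$$
L(\mu)\ge(1-\ell^{-2})\,\E|J(u)|/n'\ge(1-6\ell^{-2})\,\E|J(u)|/n .
$$
By Claim~\ref{cl:slots}(b), and by the first inequality of Claim~\ref{cl:birth} applied to the word $u$,
$$
\E|J(u)|\ge n\,\E\,\Phi(\nu_u)-3\Delta-1\ge n\Phi(\mu)-\ell q^2/2-3\Delta-1\ge n\big(\Phi(\mu)-1/\ell\big).
$$
Since $\Phi(\mu)\le\ell$, statement (iii) follows.
\end{proof}

As in $St_2$, a reader finds the content of a slot, and the place of this bit in the hidden text depends on the number of earlier blanks. Suppose, however, that the covertexts of the block are all distinct. Then by Claim~\ref{cl:slots}(c), with conditional probability at least $1-2\eta$, all slots $j\le n\Phi(\nu_u)-\Delta$ are filled and read locally. For these $j$, reader $j$ returns exactly the $j$th hidden bit of the block.

To obtain a good stegosystem it is now enough to find good minorants.

\begin{corollary}\label{cor:min}
For all sufficiently large $Q$ there is a $Q$-local stegosystem such that, for every $\mu$,
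$$
L(\mu)\ge\min\{H_\infty(\mu),\ 2\log Q\}-O(\log\log Q),
$$
with an absolute implied constant. The probability that some reader gives up on a given block is at most $Q^{-3}$. Moreover, for each fixed $\mu$ the local rates of these systems tend to $h(\mu)$ as $Q\to\infty$.
\end{corollary}
\begin{proof}
Take $\ell=\lceil3\log Q\rceil$ and $q=\lfloor Q/\ell^{43}\rfloor$; we may assume $q\ge64$. Let $\Phi$ consist of the empirical entropy $v\mapsto h(\nu_v)$ on $A^q$ and the functions
$$
\phi_t(v)=a_t\cdot\mathbf 1\{v_1,\dots,v_t\text{ are distinct}\},\qquad a_t=\log\binom t2-4,\qquad64\le t\le q .
$$
These are at most $q$ comparison-based functions with values in $[0,\ell]$. The empirical entropy is a minorant by concavity. By the law of large numbers and Fatou's lemma, its expectation tends to $h(\mu)$.

We check that $\phi_t$ is a minorant, using the collision count of \cite{gr}. Put $c=\sum_a\mu(a)^2$ and $H=-\log c$, so that $H_\infty(\mu)\le H\le h(\mu)$. The number $Z$ of equal pairs among $t$ samples has mean $\lambda=\binom t2c$. Since $\sum_a\mu(a)^3\le c^{3/2}$, its variance is at most
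$$
\lambda+t(t-1)(t-2)c^{3/2}\le\lambda+(2\lambda)^{3/2}.
$$
By Chebyshev's inequality when $\lambda\ge1$, and trivially otherwise,
$$
\Pr(Z=0)\le4/\sqrt\lambda=2^{(H-a_t)/2}.
$$
If $H\ge a_t$, then clearly $\phi_t(\mu)\le H$. If $3\le H<a_t$, the same follows from the last display, because $x2^{-x/2}$ decreases for $x\ge3$. If $H<3$, then $c>1/8$, and considering $\lfloor t/2\rfloor$ disjoint pairs we get
$$
\phi_t(\mu)\le a_t(7/8)^{\lfloor t/2\rfloor-1}(1-c)\le1-c\le H .
$$
So Theorem~\ref{th:main} applies. Together with $L(\mu)\le h(\mu)$, it gives the last two assertions.

Now take $t=\lfloor\min\{q,(2^H/\ell)^{1/2}\}\rfloor$. If $t<64$, then $H=O(\log\ell)$ and the first assertion is trivial. Otherwise $\lambda\le1/(2\ell)$, and
$$
\phi_t(\mu)\ge a_t(1-\lambda)\ge\min\{2\log q,\ H-\log\ell\}-O(1).
$$
Since $\log q=\log Q-O(\log\log Q)$, the first assertion follows from Theorem~\ref{th:main}(iii).
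\end{proof}

By Theorem~\ref{th:bound}(ii), this rate is within $O(\log\log Q)$ of the best possible for every source with $H_\infty(\mu)\ge2\log Q$, and for every source that is uniform on a finite set.

The other asymptotic property of $St_n$, convergence to the Shannon entropy, behaves differently if it is required for all sources at once.

\begin{corollary}\label{cor:shannon}
There are absolute constants $\epsilon,c>0$ with the following property. Let $2\le|A|<\infty$ and $M\ge1$. If a $q$-local stegosystem, $q\ge2$, has at most $M$ slots per covertext and satisfies $L(\mu)\ge h(\mu)-\epsilon$ for every $\mu$ on $A$, then
$$
q\ge\frac{c\,|A|}{M^2\log|A|}.
$$
\end{corollary}
\begin{proof}
We use the following lower bound from \cite{wy}; see also \cite{vv}. There are absolute constants $c_1,c_2>0$ such that any estimator of $h(\mu)$ with mean squared error at most $c_1$ for every $\mu$ on $A$ needs at least $c_2|A|/\log|A|$ samples. Take $\epsilon^2=c_1/2$, and average the function $\phi$ of Theorem~\ref{th:bound}(i) over $r=\lceil2M^2/c_1\rceil$ independent $q$-tuples. The mean squared error is at most $\epsilon^2+M^2/r\le c_1$. Hence $qr\ge c_2|A|/\log|A|$.
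\end{proof}

For comparison, the rate of $St_n$ is at least $(\E\log|S_u|-2)/n$ by \cite{rr}. The difference $nh(\mu)-\E\log|S_u|$ is the entropy of $\nu_u$, which is at most $\log\binom{n+|A|-1}{n}$. So $St_n$ comes within $\epsilon$ of the entropy with $n=O(|A|)$ and at most $\log|A|$ slots per covertext. Among systems with polylogarithmically many slots per covertext, it is thus optimal for this task up to a polylogarithmic factor.

Finally we consider resources. The system of Corollary~\ref{cor:min} has block length at most $Q^2$. So even if Bob reads every exceptional block in full, he opens at most $Q+1$ covertexts per slot on average. Alice draws exactly as many covertexts as she sends. On the other hand, the functions $f_j$, the mask and the assignment of exceptional blocks are given by very large tables. The gain over $St_Q$ is established only for very large $Q$.

\section{Discussion}\label{sec:disc}
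The system $St(\Phi,\ell)$ rests on the same principle as $St_n$: the equiprobable rearrangements of a block are split into sets whose sizes are powers of two, and the hidden bits select a member of a set. In \cite{rr} any fixed numbering of the rearrangements will do. We have seen that the choice of the sets and of their numbering matters once Bob's access is limited. For sources of large min-entropy, a good choice reduces the number of covertexts he must open to roughly its square root.

The main open problem is to obtain the rate $(2-o(1))\log q$ with an encoder that runs in time polynomial in $q$. It would also be interesting to find the coefficient of $\log\log q$ in the optimal rate, and to decide whether the rate $(2-o(1))\log q$ is possible with readers that never give up. Our proof uses the exceptional blocks to make the distribution exact. We also do not know whether Theorem~\ref{th:main} extends to minorants that are not comparison-based, or whether its dependence on their maximum value can be removed.

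The upper bound uses the fact that the decoder has no secret key, so that Bob sees the same distribution as Eve. It does not apply to systems such as those of \cite{hla}, in which the key takes part in decoding. How the local rate depends on the length of such a key is another natural question.

\end{document}
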